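# Horizon-Free Robustification of Nash Equilibria in Concurrent Stochastic Games with Nonnegative Total Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of multi-agent systems are usually computed on models whose transition probabilities are only estimates. Interval concurrent stochastic games (ICSGs) represent this uncertainty, and a robust Nash equilibrium must withstand every resolution of it. An equilibrium of the estimated model can fail badly under very narrow intervals, because small errors accumulate over long plays. We prove that this failure can be repaired. Consider an $n$-player game with state space $S$, nonnegative rewards of expected total at most 1, and intervals of relative width $\delta$. For small $|S|\delta$, every $\varepsilon$-Nash equilibrium of the estimated model can be replaced by a robust $(\varepsilon+2\omega)$-Nash equilibrium in which no player loses more than $\omega=\mathrm{poly}(n)\,(|S|\delta)^{1/19}$. The bound does not depend on the duration of play, the number of actions or the smallest transition probability. It covers reachability objectives without a stopping assumption, holds against history-dependent uncertainty, and needs no correlation device or public randomisation. The scale $\delta\sim1/|S|$ is optimal. The new profile uses memory and private randomisation. It is an approximate equilibrium from every initial state, though not necessarily after every history.

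## 1 Introduction

Systems of autonomous agents often run for a long time in environments that are known only approximately. *Concurrent stochastic games* (CSGs) [15] model such systems, and equilibrium analysis identifies joint behaviour that no agent wants to abandon. In verification, the main interest is in equilibria with high social welfare [14].

He and Parker [10] introduced *interval CSGs* (ICSGs), in which each transition probability is only known to lie in an interval. They study *robust Nash equilibria* (RNE), which remain equilibria however the uncertainty is resolved, and they show that these may fail to exist. This leaves a basic question about the framework. How narrow must the intervals be for robust equilibria to recover what the players could achieve if they knew the model?

The direct answer depends on the horizon. A fixed profile accumulates error at every step, so the intervals must shrink as plays become longer. In stopping games the expected duration can be exponential in the number of states. For general reachability objectives it has no bound at all. In this paper, we show that the horizon can be removed if the profile is allowed to change.

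**Contributions and challenges.** Our main result (Theorem 1) applies to any number of players with nonnegative total rewards, normalised to have expectation at most 1. It replaces an arbitrary profile by one whose worst-case payoffs are almost as high as the nominal payoffs, and whose best-case deviation payoffs are almost as low as the nominal ones. A relative interval width of $\mathrm{poly}(\omega/n)/|S|$ suffices for loss $\omega$, and the factor $1/|S|$ is necessary. We derive existence of approximate RNE from existence of nominal equilibria, a comparison between robust and nominal social welfare, and a closed-graph property of Nash payoffs in reachability games.

The difficulty is that continuation payoffs in a history-dependent equilibrium may move by many tiny random increments. Nature can bias all of them in the same direction. The increments cannot simply be dropped, since they provide incentives. Nor can they be rounded by public lotteries, since the players randomise independently and the set of equilibrium payoffs need not be convex. We avoid modifying the profile directly. We define the least cost of keeping a given vector of promises robustly, smooth this function, and show that it is almost a submartingale along the original play.

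**Related work.** For zero-sum games, Solan [16] and Chatterjee [6] bound the change in value under relative perturbations, independently of the horizon. For memoryless profiles, bounds of this kind follow from Markov chain perturbation theory [8]. They do not answer our question: memoryless equilibria can miss the best welfare, and even approximate ones may not exist [7]. For general-sum games, He and Parker [11] transfer Nash equilibria to approximate RNE with an error that grows with the horizon.

The proof borrows several ideas. Promised payoffs as a state variable come from Abreu, Pearce and Stacchetti [1]. Smoothing a solution of a Bellman inequality to obtain a rate is due to Krylov [13]; see also [5]. The convexity properties in Lemma 6 are related to bi-convexity [3] and jointly controlled lotteries [4]. Lemma 2 extends a theorem of Alon, Gunby, He, Shmaya and Solan [2] to uncertain transitions, following their argument.

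## 2 Preliminaries

We write $\mathcal D(X)$ for the distributions on a finite set $X$, $|\cdot|$ for the $\ell^1$ norm of a vector, and $t^+=\max(t,0)$.

### 2.1 Concurrent Stochastic Games

**Definition 1 (CSG).** A CSG consists of players $N=\{1,\dots,n\}$, a finite state set $S$, finite nonempty action sets $A_i(s)$, transition distributions $P_{sa}\in\mathcal D(S)$ and rewards $r_i(s,a)\ge0$, for $s\in S$ and $a\in A(s)=\prod_iA_i(s)$.

A *history* is a finite path $h=s_0a_0s_1\dots s_t$, and all players observe it. A strategy $\sigma_i$ maps each history to a distribution on $A_i(s_t)$. The players randomise independently. For a profile $\sigma$, the utility and the best-response value of player $i$ are

$$u_i(\sigma,P\mid s)=\mathbb E_s^{\sigma,P}\Big[\sum_{t\ge0}r_i(s_t,a_t)\Big],\qquad b_i(\sigma,P\mid s)=\sup_{\sigma_i'}u_i(\sigma_{-i}[\sigma_i'],P\mid s).$$

The profile is an *$\varepsilon$-NE* if $b_i(\sigma,P\mid s)\le u_i(\sigma,P\mid s)+\varepsilon$ for all $i$ and $s$. We call $P$ *normalised* if $u_i(\sigma,P\mid s)\le1$ for all $\sigma$, $i$ and $s$. This setting includes the following objectives.

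- *Probabilistic reachability.* Player $i$ receives 1 on the first visit to her target. The state must record the targets already visited, which multiplies $|S|$ by at most $2^n$. Every $P$ is normalised, and no stopping assumption is needed.
- *Reachability reward*, with nonnegative rewards and targets reached almost surely under all profiles, after the same bookkeeping and rescaling.
- *Discounted nonnegative reward*, after rescaling, with discounting represented by transitions to a sink.

### 2.2 Interval CSGs and Robust Equilibria

**Definition 2 (ICSG [10]).** An ICSG replaces $P$ by bounds $\check P\le\hat P$, which define nonempty sets

$$\mathcal P_{sa}=\{Q_{sa}\in\mathcal D(S):\check P_{sa}\le Q_{sa}\le\hat P_{sa}\},\qquad \mathcal P=\prod_{s,a}\mathcal P_{sa}.$$

It has *relative width at most $\delta$* if $\hat P\le(1+\delta)\check P$ entrywise.

In that case all members of $\mathcal P$ have the same support, and

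$$|Q_{sa}(s')-P_{sa}(s')|\le\delta P_{sa}(s')\qquad\text{for all }P,Q\in\mathcal P.\tag{1}$$

A *nature strategy* $\tau$ selects an element of $\mathcal P_{sa}$ after each history ending in $s$ and each joint action $a$. We define $u_i(\sigma,\tau\mid s)$ and $b_i(\sigma,\tau\mid s)$ as before. Each $Q\in\mathcal P$ is a nature strategy, and we write $G_Q$ for the CSG it induces.

**Definition 3 ($\varepsilon$-RNE).** A profile $\sigma$ is an $\varepsilon$-RNE if $b_i(\sigma,\tau\mid s)\le u_i(\sigma,\tau\mid s)+\varepsilon$ for all $i$, $s$ and $\tau$.

This is the condition of [10], extended to history-dependent nature. It is called subgame-perfect there, because it is imposed at every state. For profiles with memory it is weaker than equilibrium after every history, so we avoid that name.

## 3 Robustification of Nash Equilibria

An equilibrium is not in general robust as it stands.

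**Example 1 (A fragile equilibrium).** Two players must coordinate on payoff $(1,0)$ or $(0,1)$, and a mismatch gives $(0,0)$. At the start, either player may instead impose $(\frac12,\frac12)$. Before coordinating, they toss a nominally fair coin for as long as both wish. For each odd $T$, it is an exact NE to follow the majority of $T$ tosses, giving 0 to a player who stops early. Fix any interval of positive width around $\frac12$. For large $T$, a constant bias almost determines the majority, and the loser gains almost $\frac12$ by taking the outside option.

In this example a single toss repairs the profile. The main theorem says that a repair always exists.

**Theorem 1 (Horizon-free robustification).** *There is an absolute constant $C$ with the following property. Consider an $n$-player ICSG with nonnegative rewards and relative width at most $\delta$, and let $P\in\mathcal P$ be normalised. Suppose that*

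$$\omega:=Cn^C(|S|\delta)^{1/19}\le1.$$

*Then for every profile $\sigma$ there is a profile $\sigma^*$ such that, for all $i\in N$ and $s\in S$,*

$$\inf_\tau u_i(\sigma^*,\tau\mid s)\ge u_i(\sigma,P\mid s)-\omega,\qquad \sup_\tau b_i(\sigma^*,\tau\mid s)\le b_i(\sigma,P\mid s)+\omega.$$

The proof occupies Sections 4 and 5. Since $u_i\le b_i$, the first consequence is immediate.

**Corollary 1 (NE $\Rightarrow$ RNE).** *Under the assumptions of Theorem 1, if $\sigma$ is an $\varepsilon$-NE of $G_P$, then $\sigma^*$ is an $(\varepsilon+2\omega)$-RNE. For all $i$, $s$ and $\tau$,*

$$-\omega\le u_i(\sigma^*,\tau\mid s)-u_i(\sigma,P\mid s)\le\varepsilon+\omega.$$

In particular, if $G_P$ has an $\varepsilon$-NE for every $\varepsilon>0$, then the ICSG has an $\varepsilon$-RNE for every $\varepsilon>2\omega$. For two-player reachability games, nominal $\varepsilon$-NE exist by Vieille's theorem [17]. A recent preprint [18] gives their existence for any finite number of players with bounded Borel payoffs. Our proofs use neither result.

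Next, fix an initial state $s$. Let $\mathrm{SW}_\varepsilon(Q)$ be the supremum of $\sum_iu_i(\sigma,Q\mid s)$ over the $\varepsilon$-NE of $G_Q$. Let $\mathrm{RSW}_\varepsilon$ be the supremum of $\inf_\tau\sum_iu_i(\sigma,\tau\mid s)$ over the $\varepsilon$-RNE. Empty suprema are $-\infty$.

**Corollary 2 (Robust social welfare).** *If the assumptions of Theorem 1 hold for every $P\in\mathcal P$, then*

$$\mathrm{RSW}_\varepsilon\le\inf_{Q\in\mathcal P}\mathrm{SW}_\varepsilon(Q)\le\sup_{Q\in\mathcal P}\mathrm{SW}_\varepsilon(Q)\le\mathrm{RSW}_{\varepsilon+2\omega}+n\omega.$$

*Proof.* An $\varepsilon$-RNE is an $\varepsilon$-NE of each $G_Q$, which gives the first inequality. For the last, apply Corollary 1 with $P=Q$. ∎

Thus players who must commit before nature does obtain almost the welfare of players who are told the model, at a slightly larger equilibrium tolerance.

Call $v\in\mathbb R^{N\times S}$ an *equilibrium payoff* of $G_P$ if it is a limit of utility vectors of $\varepsilon$-NE as $\varepsilon\to0$.

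**Corollary 3 (Closed graph).** *Fix probabilistic reachability objectives. Let $P_j\to P$, all with the same support. If $v_j$ is an equilibrium payoff of $G_{P_j}$ and $v_j\to v$, then $v$ is an equilibrium payoff of $G_P$.*

*Proof.* The smallest ICSG containing $P_j$ and $P$ has relative width tending to 0. Apply Corollary 1 to a $(1/j)$-NE of $G_{P_j}$ whose utilities are within $1/j$ of $v_j$. ∎

Finally, $|S|\delta$ must be small even when there is only one player.

**Example 2 (Dependence on $|S|$).** A player chooses one of two separate random walks on $\{-k,\dots,k\}$, started at 0. She receives 1 if it hits $k$ before $-k$. Each step probability lies in $[\frac1{2+\delta},\frac{1+\delta}{2+\delta}]$, where $\delta\le1$, and there are $O(k)$ states. Any strategy chooses some walk with probability at least $\frac12$. Nature biases that walk down and the other up. With $R=(1+\delta)^k$, the winning probabilities become $1/(1+R)$ and $R/(1+R)$. Every $\varepsilon$-RNE therefore has

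$$\varepsilon\ge\frac{R-1}{2(R+1)}=\Omega(\min\{1,|S|\delta\}).$$

## 4 From Plans to Robust Profiles

Fix an ICSG and $P$ as in Theorem 1. The case $\delta=0$ is trivial, so let

$$d=2n,\qquad\eta=(|S|\delta)^{1/19}>0.$$

By taking $C$ large, we may assume $\eta\le1/(100d)$. **From now on, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $n$, and nothing else.** We must achieve loss $O(\eta)$.

We keep $d$ accounts, with rewards $\rho_i=r_i$ and $\rho_{n+i}=-r_i$ for $i\in N$. Account $i$ bounds what player $i$ can obtain by deviating. Account $n+i$ bounds the negative of her payoff when nobody deviates.

At a state $s$, a *mixed action* is an element $x$ of $\prod_i\mathcal D(A_i(s))$. Given $s$ and $x$, we write $\mathbb E$ for expectation over $a\sim x$ and $s'\sim P_{sa}$, and $\mathbb E_Q$ when $Q$ replaces $P$. For $k\le n$, the notation $\mathbb E[\,\cdot\mid a_k]$ fixes the action of player $k$ and draws the others from $x$. This is defined even if $x_k(a_k)=0$. For $k>n$, it means plain expectation.

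**Punishments.** Define

$$m_i(s)=\inf_\sigma b_i(\sigma,P\mid s),\qquad \mathrm{dev}_i(s,x)=\max_{a_i}\mathbb E[r_i(s,a)+m_i(s')\mid a_i].$$

Conditioning on the first step, and using compactness of the set of mixed actions, gives

$$m_i(s)=\min_x\mathrm{dev}_i(s,x),\qquad 0\le\mathrm{dev}_i(s,x)\le1.\tag{2}$$

Let $x^i$ be a memoryless profile that attains this minimum at every state. We call $x$ *admissible at* $(s,z)$, for $z\in\mathbb R^d$, if $\mathrm{dev}_i(s,x)\le z_i$ for all $i\in N$.

The next lemma is a form of the known perturbation bounds [8,16].

**Lemma 1 (Robust potentials).** *For every $g:S\to[0,\infty)$ there is $\tilde g$ with $g\le\tilde g\le(1+\eta)g$ and the following property. If a state $s$, a number $c\ge0$ and a distribution on $A(s)$ satisfy $c+\mathbb E\,g(s')\le g(s)$, then $c+\mathbb E_Q\,\tilde g(s')\le\tilde g(s)$ for all $Q\in\mathcal P$.* [Proof in Appendix A.1]

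Apply the lemma to the maximal nominal reward of player $i$, and to $m_i$. Summing the resulting one-step inequalities gives, for all $\sigma$, $\tau$ and $s$,

$$u_i(\sigma,\tau\mid s)\le2,\qquad b_i(x^i,\tau\mid s)\le m_i(s)+\eta.\tag{3}$$

**Plans.** A plan annotates a profile with accounts, and it pays for every failure to balance them.

**Definition 4 (Plan).** A *plan from $s$* assigns to every history $h$ from $s$ a mixed action $x(h)$, a *promise* $y(h)\in\mathbb R^d$ and an *account* $z(h)\in\mathbb R^d$, such that:

1. $x(h)$ is admissible at $(\mathrm{last}(h),z(h))$;
2. for some $T$, we have $z_k(h)\ge0$ for all $k>n$ and all $h$ of length at least $T$.

Its *deficits* are

$$\ell_k(h,a_k)=\Big(\max_{Q\in\mathcal P}\mathbb E_Q[\rho_k+y_k(has')\mid a_k]-z_k(h)\Big)^+.$$

Its *cost* is

$$\sup_\tau\ \mathbb E_s^{x,\tau}\sum_{t\ge0}\Big(|z(h_t)-y(h_t)|+\sum_{k\le d}\ell_k(h_t,a_{t,k})\Big).$$

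The cost is measured only when all players comply. A deviator could steer play towards histories with large deficits, possibly in another player's account. To deter this, we must determine who is responsible.

**Lemma 2 (Robust identification of a deviator).** *Let $x$ be a profile and $\mathcal H$ a set of histories from $s$, none a prefix of another. Suppose $\Pr^{x,\tau}_s(\mathcal H)\le p$ for all $\tau$. Then there is a map $\mathrm{bl}:\mathcal H\to N$ such that, for all $i$, $\sigma_i'$ and $\tau$,*

$$\Pr\nolimits_s^{x_{-i}[\sigma_i'],\tau}\big(\{h\in\mathcal H:\mathrm{bl}(h)\ne i\}\big)\le n^2\sqrt p.$$

[Proof in Appendix A.2]

**Proposition 1 (Implementing a plan).** *Suppose a plan from $s$ has initial promise $y$ and cost $O(\eta^3)$. Then some profile $\sigma^*$ satisfies, for all $i$ and $\tau$,*

$$u_i(\sigma^*,\tau\mid s)\ge-y_{n+i}-O(\eta),\qquad b_i(\sigma^*,\tau\mid s)\le y_i+O(\eta).$$

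*Proof (Sketch).* The players follow the plan until the accumulated imbalance in some player's account exceeds $\eta$. They then punish the player named by Lemma 2. Under compliance this happens with probability $O(\eta^2)$, so under a deviation an innocent player is punished with probability $O(\eta)$. Full proof in Appendix A.3.

## 5 Existence of Low-Cost Plans

Let $F(s,y)$ be the infimum of the costs of plans from $s$ with initial promise $y$. The initial promise enters the cost only through its first term, so $F(s,\cdot)$ is 1-Lipschitz for $|\cdot|$.

The *default plan* uses any profile, and sets all accounts and all later promises to $(1,\dots,1,0,\dots,0)$, with $n$ ones. By (2) and (3), it shows that

$$0\le F(s,y)\le4d\qquad\text{for }y\in[-2,2]^d.\tag{4}$$

Given $s$ and $x$, a *transfer* is a function $D(a,s')\in\mathbb R^d$. Its *defect* is

$$\mathrm{def}(D)=\sum_{k\le d}\mathbb E\big[(\mathbb E[\rho_k+D_k\mid a_k])^+\big].$$

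A transfer $\Delta$ is *neutral* if $\mathbb E[\Delta_k\mid a_k]=0$ for all $k$. Neutral transfers have mean zero, and adding one does not change the defect.

**Lemma 3 (Bellman inequality).** *If $x$ is admissible at $(s,z)$, then every transfer $D$ satisfies*

$$F(s,z)\le\mathbb E F(s',z+D)+\mathrm{def}(D)+2\delta\,\mathbb E|D|+\delta\,\mathbb E|F(s',z)-F(s,z)|.$$

*Proof.* Start with promise and account $z$, and play $x$. After each outcome $(a,s')$, use a nearly optimal plan for $(s',z+D(a,s'))$. There are finitely many outcomes, so this is a plan. By (1), its expected first-step deficits sum to at most $\mathrm{def}(D)+\delta\mathbb E|D|$. Up to an arbitrarily small error, the remaining cost is at most

$$\max_Q\mathbb E_QF(s',z+D)\le\mathbb EF(s',z+D)+\delta\,\mathbb E|F(s',z+D)-F(s,z)|.$$

Now apply the Lipschitz bound to the last term. ∎

**The nominal process.** Fix the profile $\sigma$ of Theorem 1 and an initial state $s_0$. Let $v_i(h)$ and $b_i(h)$ be the nominal utility and best-response value of player $i$ under the continuation of $\sigma$ after $h$, counting future rewards only. Put

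$$w_i(h)=b_i(h)+\eta,\qquad w_{n+i}(h)=-v_i(h)+\eta.$$

We have $b_i(h)=\max_{a_i}\mathbb E[r_i+b_i(has')\mid a_i]$ and $b_i(has')\ge m_i(s')$. Hence

$$\sigma(h)\text{ is admissible at }(\mathrm{last}(h),z)\text{ whenever }\|z-w(h)\|_\infty\le\eta.\tag{5}$$

Let $(h_t)$ be generated by $(\sigma,P)$, with expectation $\mathbf E$, and let $W_t=w(h_t)$. One-step notation now refers to $s=s_t$ and $x=\sigma(h_t)$. The transfer $D_t=w(h_tas')-W_t$ has defect zero. Define its drift $\beta_t$ and its size $q_t$ by

$$\beta_{t,k}=\mathbb E[D_{t,k}\mid a_k],\qquad q_t=\mathbb E|D_t|^2+\mathbb E|\beta_t|.$$

The processes $1-b_i(h_t)$ and $1-v_i(h_t)$ are submartingales in $[0,1]$. For such a process $Y$ and stopping times $t_0\le t_1\le\cdots$, telescoping $Y^2$ gives

$$\mathbf E\sum_j(Y_{t_{j+1}}-Y_{t_j})^2\le1.\tag{6}$$Moreover, $\beta_{t,i}\le-\mathbb E[r_i\mid a_i]\le0$ and $\beta_{t,n+i}=\mathbb E r_i\ge0$. Each coordinate therefore has expected total absolute drift at most 1. It follows that

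$$\mathbf E\sum_tq_t=O(1),\qquad\mathrm{def}(0)=\sum_i\mathbb E r_i\le q_t.\tag{7}$$

We cannot just sum Lemma 3 with $D=D_t$, because $\mathbf E\sum_t\mathbb E|D_t|$ can be arbitrarily large. The rest of this section avoids that term.

**Smoothing.** Fix a smooth probability density $\varphi$ supported in $[-\frac12,\frac12]$, and set

$$K(y)=\prod_{k\le d}\eta^{-1}\varphi(y_k/\eta),\qquad f_s(w)=\int F(s,z)K(z-w)\,dz.$$

Since $F$ is 1-Lipschitz, the second and third partial derivatives of $f_s$ are $O(\eta^{-1})$ and $O(\eta^{-2})$, respectively. We use the scales

$$\varrho=\eta/(8d),\qquad\xi=\eta^8/|S|.$$

The first estimate bounds the total effect of changes of state.

**Lemma 4 (Variation across states).** *There are numbers $\Gamma_t\ge0$, determined by $h_t$, with $\mathbf E\sum_t\Gamma_t=O(|S|\eta^{-2})$, such that the following hold.*

*(a) For every transfer $D$,*

$$f_s(W_t)\le\mathbb Ef_{s'}(W_t+D)+\mathrm{def}(D)+2\delta\,\mathbb E|D|+\delta\Gamma_t.$$

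*(b) With suprema over $\|w-W_t\|_\infty\le\varrho$,*

$$\mathbb E\sup_w|f_{s'}(w)-f_s(w)|\le\Gamma_t,\qquad\mathbb E\sup_w\|\nabla f_{s'}(w)-\nabla f_s(w)\|_\infty\le\Gamma_t/\eta.$$

*Proof (Sketch).* While $W_t$ stays near a fixed $z$, Lemma 3 with $D=0$ makes $F(s_t,z)$ almost a submartingale. It takes at most $|S|$ values, so its expected total variation is $O(|S|)$. The expected number of such phases is $O(\eta^{-2})$. Full proof in Appendix B.1.

Next we separate the tiny increments from the rest, by a truncation in the style of Gundy [9].

**Lemma 5 (Splitting).** *We can write $D_t=J+\Delta$, where $\Delta$ is neutral, $\|\Delta\|_\infty\le2\xi$ for every outcome, and*

$$\mathbb E|\Delta|^2=O(q_t),\qquad\mathbb E\big[|J|\,|\Delta|\big]=O(\eta^4q_t),\qquad\mathbb E|J|=O\big(q_t/(\xi\eta^8)\big).$$

[Proof in Appendix B.2]

The key step is that tiny neutral increments can hardly decrease the smoothed cost.

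**Lemma 6 (Small neutral transfers).** *If $\Delta$ is neutral and $\|\Delta\|_\infty\le2\xi$ for every outcome, then*

$$\mathbb Ef_s(W_t+\Delta)-f_s(W_t)\ge-O(\eta^3)\,\mathbb E|\Delta|^2-O(\eta^6/|S|^2)(q_t+\Gamma_t).$$

*Proof (Sketch).* The randomness in $\Delta$ comes from one player, from several players jointly, or from the transition. The same source supports a neutral transfer of the much larger size $\eta^5$, for which the term $\delta\mathbb E|D|$ is negligible. Applying Lemma 4(a) to that transfer bounds the Hessian of $f_s$ from below in the directions used by $\Delta$. Full proof in Appendix B.3.

**Lemma 7 (Tail).** *We have $\mathbf Ef_{s_T}(W_T)\to0$ as $T\to\infty$.* [Proof in Appendix B.4]

**Proposition 2 (Low-cost plans).** *There is a plan from $s_0$ of cost $O(\eta^3)$ whose initial promise $y$ satisfies $\|y-W_0\|_\infty\le\eta/2$.*

*Proof.* Fix $h_t$, write $w=W_t$, and split $D_t=J+\Delta$ by Lemma 5. Then $\mathrm{def}(J)=0$. Since $\delta/(\xi\eta^8)=\eta^3$, Lemma 4(a) gives

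$$\mathbb Ef_{s'}(w+J)-f_s(w)\ge-O(\eta^3)q_t-\delta\Gamma_t.$$

The bound on second derivatives gives

$$\big|f_{s'}(w+J+\Delta)-f_{s'}(w+J)-f_{s'}(w+\Delta)+f_{s'}(w)\big|=O(\eta^{-1})|J|\,|\Delta|,$$

whose expectation is $O(\eta^3)q_t$. As $2\xi\le\varrho$, Lemma 4(b) gives

$$\mathbb E\big|f_{s'}(w+\Delta)-f_{s'}(w)-f_s(w+\Delta)+f_s(w)\big|=O(\xi/\eta)\Gamma_t.$$

Combining these three estimates with Lemma 6 yields

$$\mathbb Ef_{s'}(W_t+D_t)-f_s(W_t)\ge-O(\eta^3)q_t-O(\eta^5/|S|)\Gamma_t.$$

Take expectations and sum over $t<T$. By (7) and Lemma 4,

$$f_{s_0}(W_0)\le\mathbf Ef_{s_T}(W_T)+O(\eta^3).$$

Lemma 7 now gives $f_{s_0}(W_0)=O(\eta^3)$. This number is an average of $F(s_0,y)$ over $\|y-W_0\|_\infty\le\eta/2$, so some such $y$ has a plan of cost $O(\eta^3)$. ∎

*Proof of Theorem 1.* Apply Proposition 1 to the plan of Proposition 2. Its promises $y_i$ and $-y_{n+i}$ are within $3\eta/2$ of $b_i(\sigma,P\mid s_0)$ and $u_i(\sigma,P\mid s_0)$, respectively. Both required inequalities therefore hold at $s_0$ with loss $O(\eta)$. Histories record their initial state, so the profiles obtained for different $s_0$ combine into one profile. ∎

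## 6 Conclusion

For normalised nonnegative total rewards, we have shown that Nash equilibria can be replaced by approximate robust ones at a loss controlled by the number of players and by $|S|\delta$. Neither a stopping assumption nor a shared source of randomness is needed. The same holds for the optimal equilibrium welfare, with a slightly larger tolerance.

Three questions remain. We have not optimised the exponent $1/19$, and Example 2 only excludes exponents above 1. The proof establishes existence and gives no efficient synthesis algorithm. Finally, the punishments need not be equilibria themselves. We do not know whether equilibrium after every history can be preserved with a horizon-free loss.

# Appendix

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Let $g_1<\dots<g_L$ be the values of $g$. Put $g_0=0$, $g_{L+1}=\infty$ and $\kappa=(1+\delta)/(1-\delta)$. Let $\Psi$ be continuous, with $\Psi(0)=0$ and slope $\kappa^{L-j}$ on $(g_j,g_{j+1})$. It is concave, and its slopes lie between 1 and $\kappa^{|S|}\le e^{3|S|\delta}\le1+\eta$. Set $\tilde g=\Psi\circ g$.

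Suppose $g(s)=g_j$, and let

$$\lambda=(1+\delta)\kappa^{L-j}=(1-\delta)\kappa^{L-j+1}\ge1.$$

For every $a$ and $s'$ we have

$$Q_{sa}(s')\big(\tilde g(s')-\tilde g(s)\big)\le\lambda P_{sa}(s')\big(g(s')-g(s)\big).$$

If $g(s')\ge g(s)$, this follows from the right slope of $\Psi$ at $g_j$ and $Q\le(1+\delta)P$. Otherwise it follows from the left slope and $Q\ge(1-\delta)P$. Summing gives $\mathbb E_Q\tilde g(s')-\tilde g(s)\le-\lambda c\le-c$. ∎

### A.2 Proof of Lemma 2

First suppose that $\mathcal H$ is finite. Let $\mathcal M_i$ be the set of vectors $(\Pr^{x_{-i}[\sigma_i'],\tau}_s(h))_{h\in\mathcal H}$, as $\sigma_i'$ and $\tau$ vary.

This set is convex. To realise a mixture of two pairs $(\sigma_i',\tau)$, let player $i$ and nature average their prescriptions using the posterior weights of the two pairs, given the play they have observed. Nature's averaged choice lies in $\mathcal P_{sa}$ by convexity.

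Let $\mu_i\in\mathcal M_i$ and $\mu_j\in\mathcal M_j$, with $i\ne j$, arise from $(\sigma_i',\tau)$ and $(\sigma_j',\tau')$. The probability of a history is a product of one factor for each player and one for nature. Exchanging the factors of player $j$ gives

$$\mu_i(h)\mu_j(h)=\Pr\nolimits_s^{x_{-ij}[\sigma_i',\sigma_j'],\tau}(h)\ \Pr\nolimits_s^{x,\tau'}(h).$$

By Cauchy–Schwarz, $\sum_{h\in\mathcal H}\sqrt{\mu_i(h)\mu_j(h)}\le\sqrt p$.

For $\psi:\mathcal H\to\mathcal D(N)$ and $\mu\in\prod_i\mathcal M_i$, define

$$L(\psi,\mu)=\sum_i\sum_h\mu_i(h)\big(1-\psi(h)(i)\big).$$

Given $\mu$, blaming at each $h$ a player who maximises $\mu_i(h)$ achieves

$$L\le\sum_{i<j}\sum_h\sqrt{\mu_i(h)\mu_j(h)}\le\binom n2\sqrt p.$$

The function $L$ is affine in each argument, and $\psi$ ranges over a compact convex set. By the minimax theorem, a single $\psi$ achieves this bound for all $\mu$. Let $\mathrm{bl}(h)$ maximise $\psi(h)$. If $\mathrm{bl}(h)\ne i$, then $1-\psi(h)(i)\ge\frac12$, which gives the bound $n^2\sqrt p$.

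In general $\mathcal H$ is countable. Apply the finite case to an increasing sequence of finite subsets exhausting it, and take a pointwise convergent subsequence of the blame maps. The limit satisfies the bound on every finite subset, and hence on $\mathcal H$. ∎

### A.3 Proof of Proposition 1

Let $\zeta=O(\eta^3)$ be the cost. The initial account satisfies $|z(s)-y|\le\zeta$. Define the *charges*

$$c_k(h,a_k)=\Big(\max_Q\mathbb E_Q[\rho_k+z_k(has')\mid a_k]-z_k(h)\Big)^+.$$

By (1),

$$c_k(h,a_k)\le\ell_k(h,a_k)+(1+\delta)\,\mathbb E\big[\,|z_k(has')-y_k(has')|\ \big|\ a_k\big].$$

Also, $\mathbb E\le(1-\delta)^{-1}\mathbb E_Q$ on nonnegative functions. Thus, for every $\tau$,

$$\mathbb E_s^{x,\tau}\sum_t\sum_kc_k(h_t,a_{t,k})\le2\zeta.\tag{A.1}$$

For $i\in N$, let $C_i(h)$ be the sum of the charges $c_i$ along $h$. Let $\mathcal H$ consist of the minimal histories at which some $C_i$ exceeds $\eta$, and call reaching $\mathcal H$ the *alarm*. By Markov's inequality, $\Pr^{x,\tau}_s(\mathcal H)\le p:=2\zeta/\eta=O(\eta^2)$.

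Take $\mathrm{bl}$ from Lemma 2. The profile $\sigma^*$ follows $x$ until an alarm at $h$, and follows $x^{\mathrm{bl}(h)}$ thereafter.

**Payoffs under compliance.** Sum the inequalities defining $c_{n+i}$ up to the time $T$ of Definition 4. Since $z_{n+i}(h_T)\ge0$, (A.1) gives

$$u_i(x,\tau\mid s)\ge-z_{n+i}(s)-2\zeta.$$

By (3), changing the play after the alarm loses at most $2p$. This proves the first bound.

**Deviations.** Fix $i$, a deviation $\sigma_i'$ and $\tau$. Let $R_t$ be the reward of player $i$ in the first $t$ steps. Before the alarm, set

$$Y_t=R_t+z_i(h_t)+\eta-C_i(h_t)+\delta.$$

At the alarm, set $Y_t=R_t+m_i(s_t)$, and keep $Y$ constant afterwards. Admissibility and (2) give $z_i(h)\ge m_i(\mathrm{last}(h))\ge0$ for all $h$. Hence $Y$ is nonnegative, and $Y_t\ge R_t$ before the alarm.

We claim that $Y$ is a supermartingale. Condition on a history $h_t$ before the alarm and on the action $a_i$.

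- If $C_i(h_t)+c_i(h_t,a_i)>\eta$, the alarm follows surely. For every $Q$,
$$\mathbb E_Q[r_i+m_i(s')\mid a_i]\le\mathrm{dev}_i(s_t,x(h_t))+\delta\le z_i(h_t)+\delta.$$
- Otherwise, whether or not another player's charge triggers the alarm,
$$Y_{t+1}\le R_{t+1}+z_i(h_{t+1})+\eta-C_i(h_t)-c_i(h_t,a_i)+\delta.$$
By the definition of $c_i$, the right side has conditional expectation at most $Y_t$.

This proves the claim. By Fatou's lemma, the expectation of the reward collected before any alarm, plus $m_i$ of the alarm state if there is one, is at most $z_i(s)+\eta+\delta$.

By (3), the continuation payoff after an alarm is at most $m_i+\eta$ if player $i$ is blamed, and at most 2 otherwise. Her total payoff is therefore at most

$$z_i(s)+2\eta+\delta+2n^2\sqrt p\le y_i+O(\eta).\qquad∎$$

## B Proofs for Section 5

### B.1 Proof of Lemma 4

**Phases.** Let $t_0=0$, and let $t_{j+1}$ be the first $t>t_j$ with $\|W_t-W_{t_j}\|_\infty>\varrho$. Phase $j$ consists of the times $t_j\le t<t_{j+1}$. By (6), the expected number of phases is at most $1+d/\varrho^2=O(\eta^{-2})$.

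**Definition of $\Gamma_t$.** Let

$$K^*(y)=\sup_{\|y'-y\|_\infty\le2\varrho}\max\{K(y'),\ \eta\|\nabla K(y')\|_\infty\}.$$

Consider the suprema of $\varphi$ and $|\varphi'|$ over windows of radius $2\varrho/\eta=1/(4d)$. Their integrals are at most $1+c/d$ and $c$, respectively, for an absolute constant $c$. The product form of $K$ gives

$$\int K^*\le(1+c/d)^d(1+cd)=O(1).$$

For $t$ in phase $j$, define

$$\Gamma_t=\int K^*(z-W_{t_j})\ \mathbb E|F(s',z)-F(s_t,z)|\,dz.$$

If $\|w-W_t\|_\infty\le\varrho$, then $K^*(z-W_{t_j})$ dominates both $K(z-w)$ and $\eta\|\nabla K(z-w)\|_\infty$. This proves (b). For (a), integrate Lemma 3 against $K(z-W_t)$, using (5).

**The total.** Condition on $h_{t_j}$, and fix $z$ with $K^*(z-W_{t_j})>0$. Throughout phase $j$,

$$\|z-W_t\|_\infty\le\eta/2+3\varrho\le\eta.$$

Let $g=F(\cdot,z)$, which takes values in $[0,4d]$ by (4), and write $V_t=\mathbb E|g(s')-g(s_t)|$. Lemma 3 with $D=0$, together with (5) and (7), gives

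$$\mathbb E[g(s')-g(s_t)]\ge-q_t-\delta V_t.$$

Consider the convex function $\Phi(\alpha)=\sum_{e\in S}(\alpha-g(e))^+$. Its slopes lie in $[0,|S|]$, and its slope jumps by at least 1 at $g(s_t)$. If $\lambda$ is the average of the two slopes there, then

$$\Phi(g(s'))-\Phi(g(s_t))\ge\lambda\big(g(s')-g(s_t)\big)+\tfrac12|g(s')-g(s_t)|.$$

Since $|S|\delta\le\frac14$, it follows that

$$\mathbb E[\Phi(g(s'))-\Phi(g(s_t))]\ge\tfrac14V_t-|S|q_t.$$

The function $\Phi\circ g$ takes values in $[0,4d|S|]$. Sum over the phase up to a finite time, and let that time tend to infinity. This gives

$$\mathbf E\Big[\sum_{t_j\le t<t_{j+1}}V_t\ \Big|\ h_{t_j}\Big]\le4|S|\Big(4d+\mathbf E\Big[\sum_{t_j\le t<t_{j+1}}q_t\ \Big|\ h_{t_j}\Big]\Big).$$

Integrate against $K^*(z-W_{t_j})$ and sum over the phases. By (7), $\mathbf E\sum_t\Gamma_t=O(|S|\eta^{-2})$. ∎

### B.2 Proof of Lemma 5

We omit the index $t$. Let $\theta=\eta^8\ge\xi$, $\mathcal B=\{|D|>\xi\}$ and $p=\Pr(\mathcal B)\le q/\xi^2$.

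If $p\ge\theta^2$, take $\Delta=0$ and $J=D$. Then $q\ge\xi^2\theta^2$, so $\mathbb E|J|\le\sqrt q\le q/(\xi\theta)$, as required.

Now suppose $p<\theta^2$. For $i\in N$, let $\mathcal R_i$ be the event $\{\Pr(\mathcal B\mid a_i)>\theta\}$. It depends only on $a_i$ and has probability at most $p/\theta<\theta$. Let $\mathcal R_k=\emptyset$ for $k>n$, and let $\mathcal E=\mathcal B\cup\bigcup_i\mathcal R_i$. Since the actions are independent,

$$\Pr(\mathcal E)=O(p/\theta),\qquad\Pr(\mathcal E\mid a_k)=O(\theta)\ \text{ outside }\mathcal R_k.\tag{B.1}$$

Define

$$c_k=\mathbb E[D_k\mathbf 1_{\mathcal E^c}\mid a_k],\qquad\Delta=D\mathbf 1_{\mathcal E^c}-c,\qquad J=D\mathbf 1_{\mathcal E}+c.$$

Then $\Delta$ is neutral, $|c_k|\le\xi$ and $\|\Delta\|_\infty\le2\xi$.

On $\mathcal R_k$ we have $c_k=0$. Elsewhere, $c_k=\beta_k-\mathbb E[D_k\mathbf 1_{\mathcal E}\mid a_k]$. Conditional Cauchy–Schwarz and (B.1) therefore give

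$$|c_k|\le\min\{\xi,|\beta_k|\}+\big(O(\theta)\,\mathbb E[D_k^2\mid a_k]\big)^{1/2}.$$

Hence $\mathbb E|c|^2=O(\xi+\theta)q=O(\theta q)$, and so $\mathbb E|\Delta|^2=O(q)$.

The events $\mathcal E$ and $\mathcal E^c$ are disjoint, so $|J|\,|\Delta|\le|D|\,|c|+|c|^2$. Its expectation is $O(\sqrt\theta\,q)=O(\eta^4q)$. Finally,

$$\mathbb E|J|\le2\,\mathbb E\big[|D|\mathbf 1_{\mathcal E}\big]+\mathbb E|\beta|\le2\sqrt{q\Pr(\mathcal E)}+q=O\big(q/(\xi\theta)\big).\qquad∎$$

### B.3 Proof of Lemma 6

We omit the index $t$, write $w=W_t$, and let $H$ be the Hessian of $f_s$ at $w$. For every neutral transfer $D$, Taylor's theorem gives

$$\Big|\mathbb Ef_s(w+D)-f_s(w)-\tfrac12\mathbb E[D^\top HD]\Big|=O(\eta^{-2})\,\mathbb E|D|^3.\tag{B.2}$$

**Step 1: testing the Hessian.** Call a scalar function $\chi(a,s')$ a *coin* if $|\chi|\le1$ and $\mathbb E|\chi|\le4\mathbb E\chi^2$. Let $\chi$ be a coin with $\mathbb E\chi^2>0$, and let $e$ be a Euclidean unit vector such that $\chi e$ is neutral. Put $\gamma=\eta^5\le\varrho$.

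Apply Lemma 4(a) to $D=\gamma\chi e$, whose defect is $\mathrm{def}(0)\le q$. Using Lemma 4(b) to replace $f_{s'}$ by $f_s$, we obtain

$$\mathbb Ef_s(w+\gamma\chi e)-f_s(w)\ge-q-2\Gamma-O(\delta\gamma)\,\mathbb E\chi^2.$$

Now apply (B.2) and divide by $\frac12\gamma^2\mathbb E\chi^2$. Since $\gamma\eta^{-2}+\delta/\gamma=O(\eta^3)$,

$$e^\top He\ge-O(\eta^3)-\frac{4(q+\Gamma)}{\gamma^2\,\mathbb E\chi^2}.\tag{B.3}$$

**Step 2: available coins.** Let $\nu$ be a finite distribution whose largest atom has mass $1-\pi$. There is a set $B$ with $\nu(B)(1-\nu(B))\ge\pi/5$. Take the largest atom if its mass is at least $\frac13$, and otherwise take a set of mass in $[\frac13,\frac23]$. The centred indicator $\chi=\mathbf 1_B-\nu(B)$ satisfies $\mathbb E|\chi|=2\mathbb E\chi^2$.

Choose a most likely action $a_i^*$ under each $x_i$, and a most likely successor $s^*(a)$ under each $P_{sa}$. Let $\pi_i=\Pr(a_i\ne a_i^*)$ and $\pi_0=\Pr(s'\ne s^*(a))$. We obtain three kinds of coin.

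- Applying the construction to $x_i$ gives $\chi_i(a_i)$, with $\mathbb E\chi_i^2\ge\pi_i/5$. The transfer $\chi_ie$ is neutral whenever $e_i=0$.
- For $i\ne j$, the product $\chi_i\chi_j$ is a coin with second moment at least $\pi_i\pi_j/25$. The transfer $\chi_i\chi_je$ is neutral for every $e$.
- Applying the construction separately to each $P_{sa}$ gives $\chi_0(a,s')$, with $\mathbb E\chi_0^2\ge\pi_0/5$. The transfer $\chi_0e$ is neutral for every $e$.

**Step 3: decomposing $\Delta$.** We use Hoeffding's projection [12]. Set

$$\Delta^i=\mathbb E[\Delta\mid a_i]\quad(i\in N),\qquad\Delta^0=\Delta-\sum_{i\in N}\Delta^i.$$

By neutrality, each $\Delta^i$ has mean zero and its $i$th coordinate vanishes. By independence, $\mathbb E[\Delta^0\mid a_i]=0$ for all $i$. Coordinates of different pieces are therefore uncorrelated, so

$$\mathbb E[\Delta^\top H\Delta]=\sum_{j=0}^n\mathbb E[(\Delta^j)^\top H\Delta^j],\qquad\mathbb E\|\Delta\|_2^2=\sum_{j=0}^n\mathbb E\|\Delta^j\|_2^2.$$

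The function $\Delta^i$ has size $O(\xi)$ and is constant outside an event of probability $\pi_i$. Since it has mean zero,

$$\mathbb E\|\Delta^i\|_2^2=O(\xi^2\pi_i).$$

The sum $\sum_{i\in N}\Delta^i$ is the orthogonal projection of $\Delta$ onto the functions of the form $\sum_ig_i(a_i)$. With $\phi(a)=\Delta(a,s^*(a))$, one such function is

$$\phi(a^*)+\sum_i\big(\phi(a_i,a^*_{-i})-\phi(a^*)\big).$$

It has size $O(\xi)$. It equals $\Delta$ unless $s'\ne s^*(a)$ or at least two players depart from $a^*$. Consequently,

$$\mathbb E\|\Delta^0\|_2^2=O(\xi^2)\Big(\pi_0+\sum_{1\le i<j\le n}\pi_i\pi_j\Big).$$

**Step 4: conclusion.** Pair $\Delta^i$ with $\chi_i$. Pair $\Delta^0$ with the coin of largest second moment among $\chi_0$ and the products $\chi_i\chi_j$. For each piece $\Delta^j$ and its coin $\chi$,

$$\mathbb E\|\Delta^j\|_2^2=O(\xi^2)\,\mathbb E\chi^2.$$

If $\mathbb E\chi^2=0$, the piece vanishes almost surely. Otherwise (B.3) applies in every direction taken by $\Delta^j$. In both cases,

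$$\mathbb E[(\Delta^j)^\top H\Delta^j]\ge-O(\eta^3)\,\mathbb E\|\Delta^j\|_2^2-O(\xi^2/\gamma^2)(q+\Gamma).$$

Sum over $j$, and note that $\xi^2/\gamma^2=\eta^6/|S|^2$. Finally apply (B.2) to $\Delta$. Its remainder is $O(\xi\eta^{-2})\mathbb E|\Delta|^2=O(\eta^3)\mathbb E|\Delta|^2$. ∎

### B.4 Proof of Lemma 7

Fix $z\in[-2,2]^d$ with $z_k\ge0$ for all $k>n$. Let $S_z$ be the set of states $s$ at which some mixed action is admissible at $(s,z)$.

Consider the nominal control problem that uses only these admissible mixed actions, pays $\sum_ir_i$ at each step, and stops with an extra cost of 1 on leaving $S_z$. Let $g_z(s)\le n+1$ be its infimal expected cost, with $g_z=1$ outside $S_z$. The admissible sets are compact. Conditioning on the first step therefore gives, at each $s\in S_z$, an admissible $x(s)$ with

$$\mathbb E\Big[\sum_ir_i+g_z(s')\Big]\le g_z(s).$$

By Lemma 1, this memoryless profile has expected cost at most $2g_z(s)$ against every nature strategy.

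Define a plan that follows this profile, with promise and account constantly equal to $z$, and switches to the default plan on leaving $S_z$. Before the switch, its expected deficits at each step sum to $\sum_i\mathbb Er_i$. By (4),

$$F(s,z)\le8d\,g_z(s).\tag{B.4}$$

Now let $h_T$ satisfy $v_i(h_T)\le\eta/2$ for all $i$, and let $\|z-W_T\|_\infty\le\eta/2$. Then $z\in[-2,2]^d$ and $z_k\ge0$ for $k>n$. By (5), the continuation of $\sigma$ uses mixed actions admissible for $z$ as long as $\|W_t-W_T\|_\infty\le\eta/2$. Following it until this condition first fails gives

$$g_z(s_T)\le\sum_iv_i(h_T)+(n+1)\Pr\Big(\sup_{t\ge T}\|W_t-W_T\|_\infty>\eta/2\ \Big|\ h_T\Big).$$

By (B.4), $f_{s_T}(W_T)$ is at most $8d$ times the right side. On all other histories it is at most $4d$.

The expected total reward is finite, so $\mathbf Ev_i(h_T)\to0$. In particular, the probability of those other histories tends to 0. The process $W_t$ converges almost surely, by the convergence theorem for bounded submartingales. Hence the expectation of the displayed probability also tends to 0, and $\mathbf Ef_{s_T}(W_T)\to0$. ∎
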